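# The Cost of Relative Gradient Errors in Trust Region and Line Search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a strongly convex function when every gradient carries an adversarial error of fixed relative size $\zeta\in(0,1)$. Steepest descent tolerates such errors. We show that the gains offered by a good model Hessian, or by a small number of variables, do not survive them.

Suppose first that a matrix $B$ with $\frac12B\le\nabla^2f\le\frac32B$ is known, so that two exact gradients reduce the optimality gap threefold. A deterministic method that uses no function values can need $2^{n-1}$ inexact gradients to do the same in $n$ variables, where $B$ has condition number $\kappa=2^{O(n)}$. In high dimension, deterministic methods need a number of evaluations that grows as a power of $\kappa$, even with exact function values. They admit a dimension-free bound polynomial in $\log\kappa$ if and only if the gradients have $\Omega(\log\kappa)$ correct bits.

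Suppose next that only inexact gradients are available and that $f$ has condition number $\kappa$. For every $\beta<\pi/(2\pi-2\arcsin\zeta)$ and all large $\kappa$, randomized methods need $\kappa^\beta$ evaluations, already in $O(\log^6\kappa)$ variables.

*Key words:* trust region methods, line searches, inexact gradients, oracle complexity, convex optimization.

## 1. Introduction

We consider the problem

$$\min_{x\in\Re^n}f(x),\tag{1.1}$$

where $f$ is strongly convex and a request for the gradient at $x$ returns a vector $g$ with

$$\|g-\nabla f(x)\|\le\zeta\|\nabla f(x)\|,\qquad 0<\zeta<1.\tag{1.2}$$

Any answer satisfying (1.2) is called *admissible*. It may depend on the earlier requests. We regard $b=\log_2(1/\zeta)$ as the number of correct bits, and count the evaluations needed to find a point with

$$f(x)-f^*\le\tfrac13\,[f(0)-f^*],\tag{1.3}$$

where $f^*$ is the minimum value. All other computation is free.

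Nocedal and Yuan (1998) added backtracking to a trust region method, and one of their requirements was that its tolerance of noise should not be lost. Carter (1991) had shown that trust region methods converge under relative gradient errors, because a small radius turns the step towards $-g$. This accounts for convergence at the speed of steepest descent. The purpose of a model Hessian, however, is to do much better than steepest descent. We ask whether some combination of trust regions, line searches and Hessian approximations can keep that advantage under (1.2).

We examine two situations in which exact gradients make ill-conditioning almost harmless.

In the first, a positive definite matrix $B$ of condition number at most $\kappa$ is given, and $f$ belongs to the class $\mathcal F(B)$ of smooth functions with

$$\tfrac12B\le\nabla^2f(x)\le\tfrac32B\quad\text{for all }x.\tag{1.4}$$

The step $-B^{-1}\nabla f(x)$ halves the error in the norm defined by $B$, and two steps give (1.3). In Section 2 we prove that under (1.2) a deterministic method can need $2^{n-1}$ gradients if it uses no function values, with $\kappa=2^{O(n)}$ for fixed $\zeta$. If exact function values are allowed and $n$ is large, it can still need

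$$(b+1)^{c(\log_2\kappa)/b}\tag{1.5}$$

evaluations, for $1\le b\le c\log_2\kappa$. Here $c>0$ is an absolute constant. This covers the algorithm of Nocedal and Yuan, and every other deterministic trust region or line search method. Section 3 gives an algorithm that attains (1.5), up to the value of $c$, when $\kappa$ is large and $b\ge4\sqrt{\log_2\kappa}$.

In the second situation no model is given, $f$ has condition number $\kappa$, and $n$ is small. The center of gravity method then needs $O(n\log\kappa)$ exact gradients (Nemirovski and Yudin (1983)). In Section 4 we prove that, for large $\kappa$, randomized methods using only the answers (1.2) need $\kappa^\beta$ of them for every

$$\beta<\beta(\zeta)=\frac{\pi}{2\pi-2\arcsin\zeta},\tag{1.6}$$

with $n=O(\log^6\kappa)$. The exponent $\beta(\zeta)$ exceeds $1/2$, and tends to the exponent 1 of steepest descent as $\zeta\to1$. In particular no such method, whether of quasi-Newton or cutting plane type, has a cost polynomial in $n$ and $\log\kappa$.

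Both lower bounds have the same cause. The variables form a hierarchy, and the gradient with respect to a soft variable is visible only after all stiffer variables have been nearly optimized. Moving the soft variable then presents a new problem in the stiffer ones. The costs of the levels therefore multiply, and we show that convexity does not prevent this.

Most work on (1.2) concerns upper bounds. The analysis of steepest descent is classical (Polyak (1987)). Accelerated methods are studied by Gannot (2022), Vasin et al. (2021), and Kornilov et al. (2023), who retain the rate $\sqrt\kappa$ when $\zeta=O(\kappa^{-1/2})$. See also Tyurin et al. (2026). The closest lower bound is due to Vasin and Gasnikov (2026). To defeat $N$ steps of a gradient method they construct a quadratic in $2(N+1)$ variables, so their bound never exceeds the dimension. What we claim as new in (1.6) is the dimension in which it holds, rather than the exponent. Lower bounds in logarithmic dimension are known for nonconvex problems (Wu et al. (2026)), where cutting planes are not available.

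*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_W=(x^TWx)^{1/2}$. Matrix inequalities are in the semidefinite order. The condition number of a function is the ratio of the Lipschitz constant of its gradient to its modulus of strong convexity.

## 2. A Lower Bound When the Model Is Known

We use a resisting oracle in the sense of Nemirovski and Yudin (1983): the function is built while the method runs. It will be a quadratic with small bumps added.

Fix integers $D\ge2$, $k\ge1$ and $p\ge1$. Let $n=Dp$ and write $x=(x_1,\ldots,x_D)$ with $x_j\in\Re^p$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. For a unit vector $e$, the gradient and Hessian of $y\mapsto(e^Ty)\chi(\|y\|)$ are bounded by a constant $M\ge1$ that does not depend on the dimension. Define

$$\eta=\frac1{4Mk},\quad r_s=\Big(\frac\eta{24}\Big)^{s-1},\quad\rho=\frac{\eta r_k}{16},\quad A=\frac4\rho,\quad\Gamma=\frac A\zeta,\quad E_j=(2A)^{-2(j-1)}.\tag{2.1}$$

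We identify $x$ with its scaled coordinates $u$, and use the seminorms $|\cdot|_j$, where

$$u_j=(4A^2\Gamma)^{j-1}x_j,\qquad|u|_j^2=\sum_{i\le j}A^{2(j-i)}\|u_i\|^2.\tag{2.2}$$

The diagonal matrix $B$ is defined by $x^TBx=\sum_jE_j\|u_j\|^2$. Its condition number is $(2A^2/\zeta)^{2(D-1)}$. From the definitions and the identity $E_jA^{2(j-i)}=4^{i-j}E_i$ we have

$$|u|_j\ge A|u|_{j-1},\qquad E_j|u|_j\le\Gamma^{j-1}\|x\|,\qquad\sum_jE_j|u|_j^2\le\tfrac43x^TBx.\tag{2.3}$$

A *bump* of level $j\ge2$, size $s\in\{1,\ldots,k\}$, center $c$ and unit direction $e\in\Re^p$ is the function

$$E_j\,\eta r_s\,e^T(u_j-c_j)\,\chi(|u-c|_j/r_s).\tag{2.4}$$

Let $\phi_j$ be the sum of the bumps of level $j$. The objective will be

$$f(x)=\tfrac12x^TBx+e_0^Tx_1+\sum_{j=2}^D\phi_j,\qquad\|e_0\|=1.\tag{2.5}$$

**Lemma 2.1** *Suppose that bumps of the same level $j$ and size $s$ have centers at least $2r_s$ apart in $|\cdot|_j$. Then $\frac23B\le\nabla^2f\le\frac43B$, and*

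$$\sum_j|\phi_j|\le0.01,\qquad\|\nabla_x\phi_j\|\le\Gamma^{j-1},\qquad\sum_{i>j}\|\nabla_{u_j}\phi_i\|\le E_j\rho.\tag{2.6}$$

**Proof.** Measured in $|\cdot|_j$, the bump (2.4) has first derivative at most $E_j\eta Mr_s$ and second derivative at most $E_j\eta M$. Its absolute value is at most $E_j\eta$. At any point at most one bump of each size contributes to $\phi_j$. Hence $|\phi_j|$ and the first two derivatives of $\phi_j$ are bounded by $E_j/4$.

The Hessian bound and the second inequality in (2.6) now follow from (2.3). The first inequality holds because $A\ge256$. For the third, $\|\nabla_{u_j}\phi_i\|\le E_iA^{i-j}/4=E_j(4A)^{j-i}/4$, and the sum over $i>j$ is at most $E_j/A$. **QED**

Let $G_{j,s}(u)$ be $u_j$ plus $E_j^{-1}$ times the gradient, with respect to $u_j$, of the bumps of level $j$ and sizes $1,\ldots,s$. By the preceding proof, $G_{j,s}$ has Lipschitz constant at most 2 in $|\cdot|_j$.

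The adversary starts with no bumps. It answers a request for a function value with the current value of $\frac12x^TBx+\sum_j\phi_j$, and we call such a point a *value point*. We assume that there are fewer than $p$ value points. A gradient request at $u$ is handled as follows, with distances at level $j$ measured in $|\cdot|_j$.

**Algorithm 2.2**

*Step 1. Set $j:=D$.*

*Step 2. Record this request as a visitor of level $j$. If $j=1$, give up.*

*Step 3. For $s=1,\ldots,k$ in turn: if all earlier visitors of level $j$ are at distance at least $2r_s$ from $u$, add a bump of level $j$ and size $s$ centered at $u$. Choose its direction $e$ orthogonal to $y_j-u_j$ for every earlier value point $y$, with $e^TG_{j,s-1}(u)\ge0$.*

*Step 4. If for every $s$ there is an earlier visitor of level $j$ whose distance from $u$ lies in $[\eta r_s/4,\,3r_s]$, set $j:=j-1$ and go to Step 2. Otherwise stop at level $j$, and return the current gradient of $\frac12x^TBx+\sum_{i\ge j}\phi_i$.*

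The direction in Step 3 exists because fewer than $p$ orthogonality conditions are imposed. Step 3 maintains the hypothesis of Lemma 2.1. It also ensures that a bump of level $j$ vanishes in a neighborhood of every earlier visitor of that level.

**Lemma 2.3** *The adversary does not give up if there are fewer than $(k+1)^{D-1}$ gradient requests.*

**Proof.** We claim that if $u$ visits level $j$, then at least $(k+1)^{D-j}$ of the requests up to and including $u$ lie at $|\cdot|_j$-distance less than $\rho$ from $u$. This is clear for $j=D$.

Assume the claim for $j$, and let $u$ visit level $j-1$. Let $u^{(1)},\ldots,u^{(k)}$ be the visitors found in Step 4. For $s<s'$,

$$|u^{(s)}-u^{(s')}|_j\ge\eta r_s/4-3r_{s+1}=\eta r_s/8\ge2\rho,$$

and also $|u^{(s)}-u|_j\ge2\rho$. The $k+1$ families of requests attached to these points are therefore disjoint. Their members are at $|\cdot|_j$-distance less than 4 from $u$. By (2.3), they are at $|\cdot|_{j-1}$-distance less than $4/A=\rho$. This proves the claim, and the case $j=1$ gives the lemma. **QED**

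**Lemma 2.4** *Suppose that the adversary does not give up. Define $f$ by (2.5), using the final set of bumps and any unit vector $e_0$. Then all gradient answers are admissible for $f$.*

**Proof.** Let the request $u$ stop at level $j\ge2$, and let $s$ be an index for which the test in Step 4 fails. Let $c$ be the earliest visitor of level $j$ within distance $3r_s$ of $u$, possibly $u$ itself. Then $|u-c|_j<\eta r_s/4$. All visitors before $c$ are farther than $3r_s$ from $u$, and hence farther than $2r_s$ from $c$. Thus $c$ is the center of a bump of size $s$.

The sign chosen in Step 3 gives $\|G_{j,s}(c)\|\ge\eta r_s$, and later bumps do not change this vector. It follows that $\|G_{j,s}(u)\|\ge\eta r_s/2$. The bumps of level $j$ and sizes $s'>s$ contribute at most $\sum_{s'>s}\eta Mr_{s'}\le\eta r_s/8$ to $E_j^{-1}\nabla_{u_j}f$. By (2.6), the levels above $j$ contribute at most $\rho$. Therefore

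$$\|\nabla f\|\ge\Gamma^{j-1}\big(\eta r_s/2-\eta r_s/8-\rho\big)\ge4\rho\,\Gamma^{j-1}=16\,\Gamma^{j-2}/\zeta.\tag{2.7}$$

Since $u$ visited every level $i\ge j$, the later bumps of those levels vanish near $u$. The error in the answer is thus the gradient of $e_0^Tx_1+\sum_{i<j}\phi_i$. By (2.6), its norm is at most $\sum_{i<j}\Gamma^{i-1}\le2\Gamma^{j-2}$. Comparison with (2.7) gives (1.2). **QED**

We can also let the method request Hessians, since the class $\mathcal F(B)$ imposes no bound on third derivatives. Guan and So (2026) study a related limitation of deterministic second order methods.

**Theorem 2.5** *Let $0<\zeta<1$, $D\ge2$, $k\ge1$, $p\ge1$ and $n=Dp$. There is a diagonal matrix $B$, with*

$$\log_2\operatorname{cond}(B)\le C(D-1)\,[\,k\log_2(2k)+b\,]\tag{2.8}$$

*for an absolute constant $C$, that has the following property. Consider a deterministic method that knows $B$ and is limited to fewer than $(k+1)^{D-1}$ gradients, fewer than $p$ exact function values, and finitely many exact Hessians. Then there are $f\in\mathcal F(B)$ and admissible answers for which its output $\hat x$ satisfies*

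$$f(\hat x)-f^*\ge0.9\,[f(0)-f^*]>0.$$

**Proof.** The bound (2.8) follows from $A\le3(96Mk)^k$. Run the method against the adversary, answering every Hessian request with $B$. By Lemma 2.3 the adversary does not give up.

Afterwards choose $e_0$ orthogonal to $y_1$ for all value points $y$, with $e_0^T\hat x_1\ge0$. The linear term vanishes at each value point, and so does every bump created after that value was requested. The function values were therefore exact. The gradients were admissible by Lemma 2.4.

It remains to correct the Hessians. At a point $\bar x$ where one was requested, put $z=B^{1/2}(x-\bar x)$ and $Z=I-B^{-1/2}\nabla^2f(\bar x)B^{-1/2}$, so that $\|Z\|\le1/3$. Add to $f$ the smooth function

$$\tfrac12z^TZz\;\chi\big((\|z\|/r)^\theta\big).$$

This preserves the value and gradient at $\bar x$, and makes the Hessian there equal to $B$. For $\|z\|\le r$ the new Hessian with respect to $z$ is $I-(1-\chi)Z+O(\theta)+o(1)$ as $r\to0$. For small $\theta$ and $r$, condition (1.4) holds, the corrections have disjoint supports, no other requested point is affected, and $f$ changes by at most $0.01$.

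By (2.6) we now have $f(\hat x)\ge-0.02$, $|f(0)|\le0.02$ and $f^*\le f(-e_0,0,\ldots,0)\le-0.48$. These inequalities give the result. **QED**

Let $N(\kappa,b)$ be the least total number of values and gradients with which a deterministic method can guarantee (1.3), for all $n$, all given $B$ of condition number at most $\kappa$, and all $f\in\mathcal F(B)$. It is nonincreasing in $b$. We write $\ell=\log_2\kappa$.

**Corollary 2.6**

1. *For fixed $\zeta$ and $n\ge2$, a deterministic method without function values can need $2^{n-1}$ gradients to achieve (1.3) on $\mathcal F(B)$, with $\operatorname{cond}(B)=2^{O(n)}$.*
2. *There is an absolute constant $c>0$ such that $N(\kappa,b)\ge(b+1)^{c\ell/b}$ whenever $1\le b\le c\ell$.*

**Proof.** For the first part take $k=p=1$. For the second take $k=\lceil\sqrt b\,\rceil$, so that the right side of (2.8) is at most $C_1b(D-1)$ for an absolute constant $C_1$. If $b\le\ell/C_1$, choose $D-1=\lfloor\ell/(C_1b)\rfloor\ge\ell/(2C_1b)$ and $p=(k+1)^{D-1}$. The bound follows because $k+1\ge\sqrt{b+1}$. **QED**

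## 3. An Algorithm and Its Convergence

We now show that Corollary 2.6 has the right form. The algorithm applies the regularization of Moreau (1965) repeatedly, and uses no function values.

Scale the problem so that $I\le B\le\kappa I$. Put $K=2^b$, $J=\lceil\ell/b\rceil$ and $\nu_j=\kappa K^{-j}$. Starting from $f_0=f$ and $B_0=B$, define

$$f_j(y)=\min_x\Big\{f_{j-1}(x)+\frac{\nu_j}2\|x-y\|^2\Big\},\qquad B_j^{-1}=B_{j-1}^{-1}+\nu_j^{-1}I.\tag{3.1}$$

If $\bar x$ attains the minimum, then

$$\nabla f_j(y)=\nu_j(y-\bar x)=\nabla f_{j-1}(\bar x),\qquad\nabla^2f_j(y)^{-1}=\nabla^2f_{j-1}(\bar x)^{-1}+\nu_j^{-1}I.$$

Hence $f_j\in\mathcal F(B_j)$ and $B_j\le\nu_jI$, and all the $f_j$ have the same minimizer $x_*$. Let $g_0(x)$ denote an admissible answer at $x$. An estimate $g_j(y)$ of $\nabla f_j(y)$ is computed recursively.

**Algorithm 3.1**

*Step 1. Set $x:=y$ and $W:=B_{j-1}+\nu_jI$.*

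*Step 2. Repeat $\lfloor4b\rfloor$ times: $x:=x-W^{-1}[\,g_{j-1}(x)+\nu_j(x-y)\,]$.*

*Step 3. Return $g_j(y)=\nu_j(y-x)$.*

The matrix $W^{-1}$ is a linear combination of $I$ and $(B+\lambda I)^{-1}$ for one $\lambda>0$. Each level thus requires a single factorization of the kind used for a trust region subproblem.

**Lemma 3.2** *If $b\ge\max\{14,4\sqrt\ell\,\}$, then for $0\le j\le J$ the estimate $g_j$ has relative error at most $\zeta_j=5^j\zeta$, and $\zeta_j\sqrt K\le1/6$.*

**Proof.** The last inequality follows from $J\le b/16+1$ and $b\ge14$. Assume that $g_{j-1}$ has the stated accuracy. Put $v=\nabla f_j(y)$ and $r=\sqrt{\nu_j}\,\|x-\bar x\|_W$. Since $B_{j-1}\le K\nu_jI$,

$$\|\nabla f_{j-1}(x)\|\le\|v\|+\tfrac32\sqrt K\,r.$$

The function minimized in (3.1) has Hessian between $\frac12W$ and $\frac32W$, so an exact step at least halves $r$. Because $W\ge\nu_jI$, a gradient error increases $r$ by at most its norm. The new value of $r$ is therefore at most

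$$\tfrac12r+\zeta_{j-1}\big(\|v\|+\tfrac32\sqrt Kr\big)\le\tfrac34r+\zeta_{j-1}\|v\|.$$

Initially $r\le\sqrt{2K}\|v\|$, and $(3/4)^{\lfloor4b\rfloor}\sqrt{2K}\le\zeta$. At the end of Step 2 we thus have $r\le5\zeta_{j-1}\|v\|$. Finally, $\|g_j(y)-v\|=\nu_j\|x-\bar x\|\le r$. **QED**

**Theorem 3.3** *If $b\ge\max\{14,4\sqrt\ell\,\}$, then $N(\kappa,b)\le(4b)^{\lceil\ell/b\rceil+2}$.*

**Proof.** Since $\nu_J\le1$, (3.1) gives $\frac13\nu_JI\le B_J\le\nu_JI$. Start from $y=0$ and iterate $y:=y-B_J^{-1}g_J(y)$. Each step multiplies $\|y-x_*\|_{B_J}$ by at most $\frac12+\frac32\sqrt3\,\zeta_J\le\frac34$. After at most $2\ell+7\le(4b)^2$ steps we have $\|y-x_*\|^2\le\|x_*\|^2/(9\kappa)$.

This implies (1.3), because $f(y)-f^*\le\frac34\kappa\|y-x_*\|^2$ and $f(0)-f^*\ge\frac14\|x_*\|^2$. Each step uses at most $(4b)^J$ gradients. **QED**

**Corollary 3.4** *For large $\kappa$ and $4\sqrt\ell\le b\le c\ell$, we have $N(\kappa,b)=b^{\Theta(\ell/b)}$. If $b$ depends on $\kappa$, then $N(\kappa,b)$ is bounded by a polynomial in $\log\kappa$ as $\kappa\to\infty$ if and only if $b=\Omega(\log\kappa)$.*

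**Proof.** The first statement combines Corollary 2.6 and Theorem 3.3. If $b=\Omega(\ell)$, apply Theorem 3.3 with $\min\{b,\ell\}$ bits. If $b/\ell\to0$ along a sequence, apply Corollary 2.6 with $\max\{b,\sqrt\ell\,\}$ bits. The resulting bound exceeds every fixed power of $\ell$. **QED**

## 4. Problems with Few Variables

We now assume that only gradients are available, and allow randomized methods. Fix $\zeta$ and $0<\beta<\beta(\zeta)$. Choose $\sigma\in(0,1/2)$ and $\delta\in(0,1/4)$ such that

$$2-2\sigma<1/\beta,\qquad\sin\pi\sigma+5\delta\le\zeta(1-3\delta).\tag{4.1}$$

Constants in this section may depend on $\zeta$ and $\beta$, and the auxiliary symbols of Sections 2 and 3 are redefined.

The building block is a maximum of affine functions with decreasing offsets, as in Nemirovski and Yudin (1983). The use of random frames follows Woodworth and Srebro (2017), and soft maxima appear in the lower bounds of Garg et al. (2021). We arrange the blocks in a tree whose nodes on each level share the same variables.

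Let $a_0,a_1,\ldots$ be the Taylor coefficients of $(1-z)^{-\sigma}$. They are positive, decreasing and of order $i^{\sigma-1}$, so $\alpha=(\sum a_i^2)^{1/2}$ is finite. For an integer $m\ge2$ put

$$S=\sum_{i=0}^ma_i=\Theta(m^\sigma),\qquad\gamma=S/\sqrt{2m}\le\alpha.$$

Given orthonormal vectors $v_1,\ldots,v_{2m}$, which we call a *frame*, define

$$w_i=\sum_{l=i}^{2m}a_{l-i}v_l,\qquad1\le i\le m.\tag{4.2}$$

Then $\|w_i\|\le\alpha$, and the coefficients in (4.2) sum to a number between $S$ and $2S$. The second part of the next lemma uses the elementary half of an argument of Helson and Szegő (1960).

**Lemma 4.1** *Let $h=\sum_{i\le k}q_iw_i$, with $q_i\ge0$ and $k\le m$. Then $\|h\|\ge\gamma\sum q_i$, and the component of $h$ orthogonal to $v_1,\ldots,v_k$ has norm at most $\sin(\pi\sigma)\|h\|$.*

**Proof.** For the first claim take the inner product with $\sum v_l$.

For the second, define the sequences $y_l=\sum_{i\le l}a_{l-i}q_i$ and $y'_l=\sum_{i\ge l}a_{i-l}q_i$ for all integers $l$. Their Fourier series are $F\hat q$ and $\bar F\hat q$, where $F=(1-z)^{-\sigma}$ on the unit circle. Since $|\arg F|\le\pi\sigma/2$, Parseval's identity gives

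$$\|y'\|=\|y\|,\qquad y^Ty'\ge\cos(\pi\sigma)\|y\|^2.$$

Now $y'_l=0$ for $l>k$. Hence $(\sum_{l\le k}y_l^2)^{1/2}\ge\cos(\pi\sigma)\|y\|\ge\cos(\pi\sigma)\|h\|$. The coordinates of $h$ are $y_1,\ldots,y_{2m}$, so the claim follows. **QED**

Define

$$\epsilon=\frac1{50m},\qquad\Gamma=\frac{3\alpha}{\gamma\delta},\qquad R=\frac{162m}{\gamma\delta},\qquad\mu=\frac{\gamma\delta}{6(R+1)}.\tag{4.3}$$

As $\Gamma^2/\epsilon=O(m^{2-2\sigma})$, we can fix $m$ so large that

$$2S+\alpha\le m,\qquad\Gamma^2/\epsilon\le\tfrac12m^{1/\beta}.\tag{4.4}$$

Let $D$ be a large integer, and put $G=3\alpha\Gamma^{D-1}$. Take $1/\tau$ to be a constant multiple of $D$, large enough that

$$\tau\le\zeta,\qquad\tau\ln(3m+1)\le1,\qquad D(3m+1)e^{-1/\tau}G\le\gamma\delta/3.\tag{4.5}$$

Finally set

$$L=\frac{2G^2}{\tau\epsilon^{D-1}},\qquad\rho=\frac{\delta\tau}{16mD(R+1)}.\tag{4.6}$$

Write $x=(x_1,\ldots,x_D)$ with $x_j\in\Re^p$, and $u_j=(\Gamma/\epsilon)^{j-1}x_j$. A *node* is a word of length at most $D$ in the letters $1,\ldots,m$. The empty word is the root. To each node $\omega$ of length $j-1<D$ we attach a frame in $\Re^p$, said to be of level $j$. Let $w_{\omega i}$ be its vectors (4.2), and put $z_{\omega i}=w_{\omega i}^Tu_j$.

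With $c_i=20(2m-i)$, the $3m+1$ *pieces* of $\omega$ are the constant 0 and, for $1\le i\le m$,

$$c_i-\tfrac12z_{\omega i},\qquad c_i-\tfrac32z_{\omega i},\qquad c_i-z_{\omega i}+2+\epsilon\Phi_{\omega i}.\tag{4.7}$$

The third piece is the *link* to the child $\omega i$. Here $\Phi_\omega=0$ for words of length $D$, and otherwise

$$\Phi_\omega=\tau\ln\sum\exp(\text{piece}/\tau),$$

the sum running over the pieces of $\omega$. The normalized terms of this sum are the *weights* of the pieces. The first two pieces in (4.7) will prevent two children from having appreciable weight at the same time.

Let $\Phi$ be the function at the root. Define

$$Q_j=\{u\in\Re^p:\ \|u\|\le R,\ \ v^Tu\ge-1\text{ for all frame vectors }v\text{ of level }j\},$$

and let $X$ be the set of $x$ with $u_j\in Q_j$ for all $j$. The objective is

$$f(x)=\Phi(x)+\frac L2\operatorname{dist}(x,X)^2+\frac\mu2\|x\|^2.\tag{4.8}$$

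We call $x$ *near* if $\operatorname{dist}(u_j,Q_j)\le1$ for all $j$.

**Lemma 4.2** *The function $f$ is $\mu$-strongly convex, its gradient is $(\mu+2L)$-Lipschitz, and $\|\nabla\Phi\|\le G$. At near points $0\le\epsilon\Phi_\omega\le1$ for every node. Moreover $f(0)\le40m$ and $0\le f^*\le m$.*

**Proof.** By induction, every $\Phi_\omega$ is convex and nonnegative. For $\omega$ of length $j-1$, multiply $\Phi_\omega$ and its pieces by $\epsilon^{j-1}$. Their gradients with respect to $x_l$ then have norm at most $\frac32\alpha\Gamma^{l-1}$, so their full gradients have norm at most $G$.

The Hessian of $\epsilon^{j-1}\Phi_\omega$ is the weighted mean of the Hessians of these scaled pieces, plus the covariance of their gradients divided by $\tau\epsilon^{j-1}$. Summing over the levels gives $\|\nabla^2\Phi\|\le\sum_jG^2/(\tau\epsilon^{j-1})\le L$. This proves the first sentence.

At near points $z_{\omega i}\ge-2S-\alpha\ge-m$. A soft maximum exceeds the largest piece by at most 1, by (4.5). Induction from the leaves gives $\Phi_\omega\le50m$, and likewise $f(0)\le40m$.

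Finally let $u_1$ be $80m/S$ times the sum of the root's frame vectors, and let the other blocks vanish. This point has norm $80m/\gamma$ and lies in $X$. At the root every $z_i\ge80m$, so no piece is positive. Thus $f^*\le1+\frac\mu2(80m/\gamma)^2\le m$. **QED**

At a near point, call a piece *active* if it is within 1 of the largest piece of its node. If link $i$ is active, comparison with the other two pieces in (4.7) gives $|z_{\omega i}|\le8$. Its value then lies in $[c_i-6,\,c_i+11]$. Since consecutive $c_i$ differ by 20, *each node has at most one active link*.

Follow the active links from the root, through nodes of length less than $D$. This gives the *active path* $\omega_1,\omega_2,\ldots$. Let $P_j$ be the product of the weights of the links leading to $\omega_j$, with $P_1=1$. Let $q_{ji}$ be the sum, over the active pieces of $\omega_j$ with index $i$, of the weight times the slope $\frac12$, $\frac32$ or 1. Define

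$$h_j=\sum_iq_{ji}w_{\omega_ji},\qquad H_j=\Gamma^{j-1}P_jh_j,\qquad H=(H_1,\ldots,H_D),\tag{4.9}$$

with $H_j=0$ beyond the end of the path. We shall assume that

$$|v^Tv'|\le\rho\quad\text{for vectors }v,v'\text{ from different frames.}\tag{4.10}$$

**Lemma 4.3** *If (4.10) holds and $x$ is near, then*

$$\|\nabla\Phi(x)+H\|\le\gamma\delta/3,\qquad\|\nabla f(x)\|\ge(1-\delta)\|H\|-2\gamma\delta/3.\tag{4.11}$$

**Proof.** Expand $\nabla\Phi$ along the active path. The active pieces give $-H$. There are at most $D(3m+1)$ inactive pieces on the path, each with weight at most $e^{-1/\tau}$ and scaled gradient at most $G$. The first inequality follows from (4.5).

We next show that the distance term cannot cancel $H$. Let $\bar u$ be the projection of $u_j$ on $Q_j$. Block $j$ of the gradient of the distance term is normal to $Q_j$ at $\bar u$. It therefore has the form

$$y=\theta_0\bar u-\sum_v\theta_vv,$$

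with nonnegative multipliers that vanish on the constraints not binding at $\bar u$. Taking the inner product with $\bar u$ gives

$$\theta_0R^2+\sum_v\theta_v\le R\|y\|.\tag{4.12}$$

An active piece has value at least $-1$, which forces $z_{\omega_ji}\le80m$. Lemma 4.1 then gives $\bar u^Th_j\le81m\|h_j\|/\gamma$. We have $v^Th_j\ge0$ for $v$ in the frame of $\omega_j$, and $|v^Th_j|\le\rho\sqrt{2m}\,\|h_j\|$ for the other frame vectors. By (4.12),

$$y^Th_j\le\Big(\frac{81m}{\gamma R}+\rho R\sqrt{2m}\Big)\|y\|\|h_j\|\le\delta\|y\|\|h_j\|.$$

Consequently $\|y-H_j\|\ge(1-\delta)\|H_j\|$. The second inequality follows from this, the first inequality, and $\mu\|x\|\le2\mu(R+1)=\gamma\delta/3$. **QED**

We now specify the answers. Number the nodes other than the root as $1,\ldots,T$ in postorder. Thus each node follows its descendants, and the subtree of $\omega i$ precedes that of $\omega(i+1)$. We have $m^D\le T\le2m^D$. For $i<m$, the $i$th frame vector of $\omega$ receives the number of the node $\omega i$. The remaining vectors of that frame receive the number of $\omega m$.

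Let $\Phi^t$ be obtained from $\Phi$ by replacing all frame vectors numbered above $t$ with zero. Let $Q^t_j$ and $X^t$ be defined as before, but using only the vectors numbered below $t$. The proposed answer to request $t$ is

$$g^t(x)=\nabla\Big[\Phi^t(x)+\frac L2\operatorname{dist}(x,X^t)^2+\frac\mu2\|x\|^2\Big].\tag{4.13}$$

It depends only on the vectors numbered at most $t$.

**Lemma 4.4** *Assume (4.10), let $t\le T$, and let $\bar u_j$ be the projection of $u_j$ on $Q_j^t$. Suppose that for every $j$, and every frame vector $v$ of level $j$ numbered at least $t$,*

$$|v^Tu_j|\le\rho\|u_j\|,\qquad|v^T\bar u_j|\le\rho\|\bar u_j\|.\tag{4.14}$$

*Then $g^t(x)$ is admissible, and $f(x)\ge20m$.*

**Proof.** Since $\rho R\le1$, each $\bar u_j$ belongs to $Q_j$. The distance terms in (4.8) and (4.13) therefore have the same gradient, and

$$g^t-\nabla f=\nabla\Phi^t-\nabla\Phi.$$

Put $\eta=\delta\tau/(8D)$. If $\|u_j\|\le R+1$, the vectors numbered at least $t$ contribute at most $2S\rho(R+1)\le\eta$ in total absolute value to any $z_{\omega i}$ of level $j$.

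At the root, $w_m$ involves only vectors numbered $T$. If $\operatorname{dist}(u_1,Q_1)\le1$, the last link therefore gives $f(x)\ge c_m=20m$. Otherwise $f(x)\ge L/2\ge20m$.

If $x$ is not near, the gradient of the distance term has norm at least $L(\epsilon/\Gamma)^{D-1}\ge6G/\tau$. Its inner product with $x$ is nonnegative, since $0\in X$. Hence $\|\nabla f\|\ge6G/\tau-G$, whereas the error is at most $2G$. The answer is admissible because $\tau\le\zeta$.

For the rest of the proof let $x$ be near, and let $\nu$ be the node numbered $t$. Suppose that $\omega k$ equals $\nu$ or is an ancestor of $\nu$. Then $|z_{\omega i}|\le\eta\le1/2$ for all $i\ge k$. Comparison with link $k$ shows that the following pieces of $\omega$ are inactive: the constant piece, the other two pieces of index $k$, and all pieces of larger index.

This has two consequences. First, each node on the active path is either a proper ancestor of $\nu$ or has all its descendants numbered below $t$. Second, if $\omega_j$ is a proper ancestor of $\nu$, its active nonconstant pieces have total weight at least $2/3$, by (4.5). Thus $\sum_iq_{ji}\ge1/3$, and Lemma 4.1 gives

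$$\|h_j\|\ge\gamma/3.\tag{4.15}$$

This applies to the root, so $\|H\|\ge\gamma/3$. Lemma 4.3 now yields

$$\|\nabla f\|\ge(1-3\delta)\|H\|.\tag{4.16}$$

Let $H'$ be obtained from $H$ by deleting the frame vectors numbered above $t$, without changing the coefficients. For a node $\omega_j$ on the active path there are three cases.

I) If $\omega_j$ is not a proper ancestor of $\nu$, then $H'_j=H_j$.

II) If $\nu=\omega_jk$, the active indices are at most $k$ and the first $k$ frame vectors are retained. Lemma 4.1 gives $\|H'_j-H_j\|\le\sin(\pi\sigma)\|H_j\|$.

III) If $\omega_jk$ is a proper ancestor of $\nu$, the first $k-1$ frame vectors are retained. Apply Lemma 4.1 to the terms of $h_j$ with $i<k$. Their sum has norm at most $\|h_j\|$, because all coordinates in the frame are nonnegative. Thus

$$\|H'_j-H_j\|\le\sin(\pi\sigma)\|H_j\|+\alpha\Gamma^{j-1}P_jq_{jk}.$$

If $q_{jk}>0$, then link $k$ is active and $P_{j+1}=P_jq_{jk}$. By (4.15), $\|H_{j+1}\|\ge\Gamma^jP_jq_{jk}\gamma/3$. The choice of $\Gamma$ in (4.3) makes the last term at most $\delta\|H_{j+1}\|$.

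Combining the blocks, we obtain

$$\|H'-H\|\le(\sin\pi\sigma+\delta)\|H\|.\tag{4.17}$$

It remains to account for the change in the weights. By induction from the leaves, corresponding pieces in $\Phi$ and $\Phi^t$ differ by at most $2\eta$. The ratio of corresponding weights therefore lies between $e^{-4\eta/\tau}$ and $e^{4\eta/\tau}$. A product of at most $D$ weights changes by a factor in $[1-\delta,1+\delta]$.

Expand $\nabla\Phi^t$ using the active path and active pieces of $\Phi$. By nonnegativity of the coordinates, the active terms differ from $-H'$ by at most $\delta\|H\|$. The inactive terms have total norm at most $2\gamma\delta/3$. Together with (4.11), (4.17) and $\|H\|\ge\gamma/3$, this gives

$$\|g^t-\nabla f\|\le(\sin\pi\sigma+5\delta)\|H\|.$$

Admissibility follows from (4.1) and (4.16). **QED**

**Theorem 4.5** *Let $0<\zeta<1$ and $0<\beta<\beta(\zeta)$. There is a constant $C$ such that the following holds for $\kappa\ge C$ and $n\ge C(\ln\kappa)^6$. For every randomized method that makes at most $\kappa^\beta$ gradient requests and no other requests, there are a strongly convex function on $\Re^n$ of condition number at most $\kappa$, and a rule giving admissible answers, for which the method achieves (1.3) with probability at most $1/\kappa$.*

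**Proof.** Take $D=\lceil\log_m(2\kappa^\beta)\rceil$. By (4.4), (4.6) and Lemma 4.2, the condition number of $f$ is $O(D2^{-D}m^{D/\beta})$. This is at most $\kappa$ when $\kappa$ is large. Since $T\ge2\kappa^\beta$, we may count the output as a final request and still have at most $T$ requests.

Choose the frames independently and uniformly at random. Consider first the run in which request $t$ always receives the answer (4.13). In this run the vectors $u_j$ and $\bar u_j$ of request $t$ depend only on the method's random choices and the frame vectors numbered below $t$.

Given this information, each remaining frame vector $v$ is uniform on the unit sphere of a subspace of dimension at least $p-2m$. The spherical cap bound gives, for any fixed $y$,

$$\Pr\{|v^Ty|>\rho\|y\|\}\le2\exp\big(-(p-2m)\rho^2/2\big).$$

There are $2T$ frame vectors. Hence (4.10), and (4.14) for all requests, hold except with probability at most $16T^2\exp(-(p-2m)\rho^2/2)$. Since $1/\rho=O(D^2)$ and $\ln(T\kappa)=O(D)$, this is at most $1/\kappa$ for some $p=O(D^5)$.

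The actual rule returns $g^t(x)$ when that vector is admissible, and $\nabla f(x)$ otherwise. By Lemma 4.4, outside the exceptional event the actual run coincides with the one just considered, and the output satisfies $f(x)\ge20m$. Lemma 4.2 then gives $f(x)-f^*\ge19m$ and $f(0)-f^*\le40m$, so (1.3) fails. Averaging over the frames yields one choice of them with the required success probability.

We have used $Dp=O(\log^6\kappa)$ variables. Any further variables enter $f$ only through $\frac\mu2\|x\|^2$, and their gradient components are returned exactly. **QED**

## 5. Final Remarks

The results describe what function values can contribute when gradients are noisy. Exact values alone suffice to minimize a convex function at a cost polynomial in $n$ and in the number of digits required (Protasov (1996)). They thus remove the bound of Theorem 4.5 and the first bound of Corollary 2.6, and in the latter case the saving is exponential in $n$. On the other hand, Theorem 2.5 shows that a deterministic method with fewer than $n/D$ values still faces the full lower bound on gradients. For a given number of levels, that threshold is of the order of the cost of one finite difference gradient. An occasional backtracking search does not reach it when $n$ is large.

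These are worst case results for errors that are small in the Euclidean norm. They do not apply to independent random errors. Nor does Theorem 2.5 apply to errors that are relatively small in the norm $\|\cdot\|_{B^{-1}}$, since the step $-B^{-1}g$ is then still a contraction.

Three questions remain open here. We have not extended Theorem 2.5 to randomized methods. Its matching upper bound has been proved only for $b\ge\max\{14,4\sqrt{\log_2\kappa}\}$. Finally, we do not claim that either the exponent (1.6) or the sixth power of the logarithm in Theorem 4.5 is best possible.
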